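# A Square-root Law for Misspecified AUC Maximization from Biased Positive-unlabeled Data with Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings must often be learned from unlabeled data and a set of positives chosen by an unknown, biased mechanism. Confidence scores on these positives identify the Bayes-optimal ranking even when only their order is correct. However, the existing guarantee for such scores needs an accurate estimate of the labeling probability and an unrestricted score model. We remove both requirements and determine what confidence is then worth. Suppose that propensity scores differ by a factor of at most $\Gamma$, and that the best score in a VC class falls short of the Bayes AUC by $\Delta$. We prove that the worst-case AUC lost relative to that score, however large the sample, has exact order

$$\min\Big\{1-\Gamma^{-2},\ \sqrt{(\Gamma^2-1)\Delta}\Big\},$$

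uniformly over class priors at most $1/2$. Our method attains this bound with polynomially many samples and no model of the labeling mechanism. It also accepts arbitrary noisy confidence, at a cost linear in the AUC regret of the confidence itself. The method outputs a score outside the model class, and this is necessary: a learner restricted to the class gains nothing from order-preserving confidence in the worst case.

## 1 Introduction

In diagnosis, intrusion detection and fraud screening, positives are rare and verified negatives are costly. It is therefore natural to maximize the area under the ROC curve (AUC) using positive and unlabeled (PU) data. This is possible when the labeled positives are selected completely at random (SCAR) (Sakai et al., 2018; Xie & Li, 2018). In practice, some positives are much more likely to be labeled than others. In this selected-at-random (SAR) setting, PU data cannot distinguish a region with few positives from one whose positives are seldom labeled.

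Kumagai et al. (2026a) resolved the ambiguity by using a confidence $r$ attached to each labeled positive. They weight each positive by $r/u(x)$, where $u(x)$ is the probability that $x$ is labeled. This recovers the AUC risk when $r$ equals the posterior $\eta(x)$. Their Proposition 4.1 shows that the Bayes-optimal ranking is unchanged if $r=h(\eta(x))$ for an unknown strictly increasing $h$.

Two gaps separate this result from learning without assumptions on the labeling mechanism. First, $u$ is the product of the posterior and the propensity score, so estimating it accurately requires the mechanism to be learnable. Second, invariance to $h$ concerns the optimum over all score functions. Within a restricted class, changing $h$ can change the optimum. We therefore ask: *if the labeling mechanism cannot be learned, the confidence is uncalibrated and the model is imperfect, how close can one come to the best AUC in the model?*

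We answer this question up to universal constants. Let $\Gamma$ bound the ratio between propensity scores, put $\beta:=1-\Gamma^{-2}$, and let $\Delta$ be the AUC regret of the best score in the model. Table 1 summarizes the results. For moderate bias, confidence reduces the unavoidable loss from $\beta$ to the geometric mean $\sqrt{\beta\Delta}$ whenever $\Delta\le\beta$.

**Table 1.** Worst-case AUC lost relative to the best score in the class, as the sample sizes grow. A proper learner must output a member of the class.

| Information | Learner | Loss |
|---|---|---|
| No confidence | any | $\Theta(\beta)$, even if $\Delta=0$ |
| Order-preserving confidence, with or without known $u$ | proper | $\Theta(\beta)$, even if $\Delta=0$ |
| **Order-preserving confidence** | **any** | $\Theta(\min\{\beta,\Gamma\sqrt{\beta\Delta}\})$ |
| Order-preserving confidence and known $u$, for $\Gamma\le2$ | any | $\Theta(\min\{\beta,\sqrt{\beta\Delta}\})$ |
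| Calibrated confidence, for $\Gamma\le2$ | any | $\Theta(\min\{\beta,\sqrt{\beta\Delta}\})$ |
| Calibrated confidence and known $u$ (Kumagai et al., 2026a) | proper | $0$ |

Our method uses confidence only for comparisons that PU data leave undecided. It partitions the input space and records the density of labeled data and the median confidence in each part. Two parts are compared by density if no admissible bias could reverse the outcome, and by median confidence otherwise. The parts are then ranked by their wins.

## 2 Related Work

Methods for biased PU data usually constrain the labeling mechanism. They fit a propensity model (Bekker et al., 2019), assume that labeling preserves the order of the posterior (Kato et al., 2019), or impose a separation or probabilistic-gap condition (Gerych et al., 2022). Zavitsanos et al. (2026) select rankers using known or estimated propensity scores. Mansouri & Ben-David (2025) study classification without confidence. They give sample bounds for the realizable SAR setting, a tight approximation factor for the agnostic SCAR setting with unknown prior, and generalization bounds under distribution shift. Our only assumption on selection is a bounded ratio, as in sensitivity analysis for observational studies (Rosenbaum, 2002; Tan, 2006).

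Learning from positive-confidence data was introduced by Ishida et al. (2018). Ushio et al. (2026) estimate the value of the Bayes AUC from monotonically distorted soft labels, which they recalibrate using hard labels. The closest work is Kumagai et al. (2026a). Its finite-sample bound covers finite classes and contains the uniform errors of the confidence and of the estimate of $u$. Our bound contains neither error. We are not aware of an earlier characterization of what confidence achieves under both selection bias and misspecification.

Our method uses two known tools. The partition is built by multicalibration (Hébert-Johnson et al., 2018) and its quantile version (Jung et al., 2023). Multicalibration has been used to serve many losses at once (Gopalan et al., 2022) and to replace propensity scoring when the shift belongs to a known class (Kim et al., 2022). Ranking by the number of wins is the reduction of Balcan et al. (2008). The new ingredients are the comparison rule, its analysis (Lemmas A.2 and A.3), and the matching lower bounds. The latter hide structure at a scale that the sample cannot resolve, in the spirit of Robins & Ritov (1997) and Ben-David & Urner (2012).

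## 3 Preliminaries

Let $x\in\mathcal X$ have class $y\in\{0,1\}$. Write $\eta(x):=p(y=1\mid x)$ and $\pi:=\mathbb E[\eta]$, and assume $0<\pi\le1/2$. Primes denote independent copies, and $I(\cdot)$ is the indicator function. Let $\ell(z)$ be $1$, $1/2$ or $0$ when $z$ is negative, zero or positive, respectively. We assume the usual measurability conditions.

A score $f$ may involve randomness that is independent of $y$ given $x$. Since $\ell(z)+\ell(-z)=1$,

$$\mathrm{AUC}(f)=\frac{\mathbb E[\eta(1-\eta')\ell(f'-f)]}{\pi(1-\pi)}=\frac12+\frac{\mathbb E[\eta\,(\frac12-\ell(f-f'))]}{\pi(1-\pi)}.\tag{1}$$

For an integrable $w\ge0$, the same symmetry gives

$$D_w(f):=\mathbb E[(w-w')_+\,\ell(f-f')]=\tfrac14\mathbb E|w-w'|+\mathbb E[w\,(\ell(f-f')-\tfrac12)].\tag{2}$$

Hence the regret has the familiar form (Clémençon et al., 2008)

$$\mathrm{Reg}(f):=\mathrm{AUC}(\eta)-\mathrm{AUC}(f)=\frac{D_w(f)}{(1-\pi)\mathbb E[w]}\quad\text{for any positive multiple $w$ of $\eta$}.\tag{3}$$

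## 4 Proposed Method

### 4.1 Problem Formulation

Each instance has a real confidence $r$, possibly random, that is independent of $y$ given $x$. Let $P$ be the law of $(x,r)$, and let $o=1$ mean that the instance is labeled. Negatives are never labeled. A positive is labeled with propensity $e:=p(o=1\mid x,r,y=1)$. We assume only that

$$e_0\le e\le\Gamma e_0\tag{4}$$

for a given $\Gamma\ge1$ and an unknown $e_0>0$. The SCAR setting is $\Gamma=1$.

Put $\alpha:=p(o=1)$ and $u(x):=p(o=1\mid x)$. The law $Q$ of $(x,r)$ given $o=1$ has density $v:=e\eta/\alpha$ with respect to $P$.

We observe $N^{\rm p}$ independent draws from $Q$ and $N$ independent draws of $x$ from its marginal. The two samples need not be independent of each other. This covers both the two-sample scenario and the one-sample scenario, where the second sample is the pool of all labeled and unlabeled instances.

Let $\mathcal S$ be a class of score functions. A *band* is a set $\{x:s(x)\in\mathcal J\}$ with $s\in\mathcal S$ and $\mathcal J\subseteq\mathbb R$ an interval. We assume that the bands have VC dimension at most $d$, where $d\ge1$. For linear scores on $\mathbb R^k$, we can take $d=O(k)$. Define the *bias*, the *model error* and the *confidence error* by

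$$\beta:=1-\Gamma^{-2},\qquad\Delta:=\inf_{s\in\mathcal S}\mathrm{Reg}(s),\qquad\Delta_r:=\mathrm{Reg}(r).$$

If $r=h(\eta)$ with $h$ strictly increasing, then $\Delta_r=0$. We want to minimize

$$\mathrm{Ex}(\hat s):=\sup_{s\in\mathcal S}\mathrm{AUC}(s)-\mathrm{AUC}(\hat s).$$

### 4.2 Ranking by Label Density and Median Confidence

Fix an integer $m$. Break ties in $r$ by independent uniform variables, and let $\tau_i$ be the $\lceil iN^{\rm p}/m\rceil$-th smallest confidence in the labeled sample. Define the confidence level

$$B:=1+\#\{i\in\{1,\dots,m-1\}:\tau_i<r\}.$$

The method gives each $x$ a *tag* $\phi(x)=(\lambda(x),i(x))$. Here $\lambda\in\{0,\frac1m,\frac2m,\dots,m\}$ represents the density of labeled data, and $i\in\{1,\dots,m\}$ represents their median confidence level. Tags are compared by

$$H\big((\lambda,i),(\lambda',i')\big):=\begin{cases}1&\text{if }\lambda>\Gamma\lambda',\\0&\text{if }\lambda'>\Gamma\lambda,\\\ell(i'-i)&\text{otherwise.}\end{cases}\tag{5}$$

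The value $1$ means that the first tag wins. Exchanging the arguments replaces $H$ by $1-H$. Let $\hat Q$ and $\hat P$ be the empirical measures of the two samples.

**Algorithm 1** (Training procedure)

1. Set $\xi:=m^{-6}$ and give every $x$ the tag $(0,1)$.
2. While some tag $(\lambda,i)$ and band $C$ give a set $A:=\{\phi=(\lambda,i)\}\cap C$ that meets one of the following conditions, make one corresponding update on $A$:
   - if $\lambda<m$ and $\hat Q(A)>(\lambda+\frac1m)\hat P(A)+\xi$, raise $\lambda$ by $\frac1m$;
   - if $\hat Q(A)<\lambda\hat P(A)-\xi$, lower $\lambda$ by $\frac1m$;
   - if $\hat Q(A,B>i)>\frac12\hat Q(A)+\xi$, raise $i$ by $1$;
   - if $\hat Q(A,B\ge i)<\frac12\hat Q(A)-\xi$, lower $i$ by $1$.
3. Output $\hat s(x):=\mathbb E_{x'\sim\hat P}\,H(\phi(x),\phi(x'))$.

Each search in Step 2 is a cost-sensitive classification problem over bands. The method uses confidence only through its order. It does not need $\pi$, $e_0$, $u$, $\Delta$ or $\Delta_r$.

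### 4.3 Guarantee under Bias, Misspecification and Confidence Errors

**Theorem 4.1.** There is a universal constant $C_0$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $m=\lceil3000\,\Gamma^2/\epsilon\rceil$, and suppose that

$$\min\{N^{\rm p},N\}\ge C_0\,m^{20}\big(d\log(dm)+\log(1/\delta)\big).$$

Algorithm 1 makes at most $2m^8$ updates, and with probability at least $1-\delta$,

$$\mathrm{Ex}(\hat s)\le8\min\Big\{\beta,\ 138\,\Gamma\sqrt{\beta\Delta}+64\,\Gamma^3\Delta_r\Big\}+\epsilon.\tag{6}$$

The proof is in Appendix A. In the one-sample scenario $N^{\rm p}$ is random, and $\delta$ bounds the probability that the sample-size condition holds while (6) fails.

With order-preserving confidence and $\Delta=0$, the method approaches the Bayes AUC under every labeling mechanism satisfying (4), however irregular. Neither the bound nor the required $N^{\rm p}$ depends on the class prior.

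The theorem also covers noisy or discretized confidence. Suppose that $r=h(\tilde\eta)$ for an estimate $\tilde\eta$ and a strictly increasing $h$. If $\tilde\eta\le\tilde\eta'$, then $(\eta-\eta')_+\le(\eta-\tilde\eta)_++(\tilde\eta'-\eta')_+$. Hence $\Delta_r\le2\,\mathbb E|\tilde\eta-\eta|/\pi$.

The square root arises as follows, for bounded $\Gamma$. A score with regret $\Delta$ locates each level of the posterior to within a population fraction $a$, apart from errors of total size $O(\Delta/a)$. Rule (5) errs only between parts whose mean posteriors differ by a relative amount $O(\beta)$. We show that the resulting loss is $O(\beta a+\Delta/a)$ for every $a$.

## 5 Optimality

In this section, a learner may be randomized and computationally unbounded. It may know $\pi$, $\Gamma$, the marginal of $x$, and the bounds on both errors. Each statement holds in both sampling scenarios, for every $\pi\in(0,1/2]$ and $\Gamma>1$, and for all sample sizes. The constant $c>0$ is universal. Proofs are in Appendix B.

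### 5.1 A Matching Lower Bound

**Theorem 5.1.** Let $\mathcal S$ be the linear scores on $\mathbb R^3$, and let $\Delta,\Delta_r\ge0$. For every learner, there is a problem satisfying (4), with model error at most $\Delta$ and confidence error at most $\Delta_r$, on which

$$\mathbb E\,\mathrm{Ex}(\hat s)\ge c\min\big\{\beta,\ \Gamma\sqrt{\beta\Delta}+\Delta_r\big\}.$$

If no confidence is supplied, the lower bound is $c\beta$, even for $\Delta=0$.

Theorems 4.1 and 5.1 match for all $\Gamma$ and $\Delta$ when $\Delta_r=0$. For bounded $\Gamma$, they match in all three parameters. The hard problem depends on the sample size, so Theorem 5.1 is consistent with the identifiability of each fixed problem.

### 5.2 Calibration and Knowledge of the Labeling Probability

Exact values of both $\eta$ and $u$ on the labeled sample eliminate the loss through the weighting of Kumagai et al. (2026a). For bounded $\Gamma$, either one alone improves only the constant.

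**Theorem 5.2.** Let $\mathcal S$ be as above, and let $\Delta>0$. The lower bound $c\min\{\beta,\sqrt{\beta\Delta}\}$ holds over problems satisfying (4), with model error at most $\Delta$, in each of the following cases:

1. $\Delta_r=0$ and the learner is given the function $u$;
2. $r=\eta(x)$ exactly.

### 5.3 Proper Learners

**Theorem 5.3.** Let $\mathcal S$ be the linear scores on $\mathbb R^2$. For every learner that outputs a member of $\mathcal S$, even one that is given $u$, there is a problem satisfying (4) with $\Delta=\Delta_r=0$ and $\mathbb E\,\mathrm{Ex}(\hat s)\ge\beta/128$.

This applies to the minimization of any confidence-weighted risk over $\mathcal S$. A proper learner that ignores confidence already achieves $O(\beta)$, as shown in Section B.4.

Section B.5 shows that the lower bounds with $\Delta_r=0$ persist under the stricter model $r=h(\eta)$, for any $\Delta>0$. It also shows that the input $\Gamma$ cannot be dispensed with.

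## 6 Conclusion

We determined the worst-case value of order-preserving confidence for AUC maximization from biased PU data with an imperfect model. The unavoidable loss has order $\min\{\beta,\Gamma\sqrt{\beta\Delta}\}$. It can be attained without modeling the labeling mechanism, but only by leaving the model class.

This study is theoretical, and we have not optimized the constants or the large exponent in the sample size. For unbounded $\Gamma$, two questions remain open: the optimal coefficient of $\Delta_r$, and the exact loss under calibrated confidence.

## A Theoretical Analysis

Put $w:=e_0\eta/\alpha$ and $\bar w:=\mathbb E[w]$. Condition (4) and $\mathbb E[v]=1$ give

$$w\le v\le\Gamma w,\qquad 1/\Gamma\le\bar w\le1.\tag{7}$$

We extend $P$ and $Q$ by the independent uniform variables used to break ties. Expectations are under $P$, and $|W|$ denotes the length of a set $W\subseteq\mathbb R$.

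### A.1 Termination and Generalization

The updates keep the tags in range. Consider the potential

$$\sum_{\lambda>0}\Big[\hat Q(\lambda(x)\ge\lambda)-\lambda\hat P(\lambda(x)\ge\lambda)\Big]+\sum_{i=2}^m\Big[\hat Q(i(x)\ge i,B\ge i)-\tfrac12\hat Q(i(x)\ge i)\Big],$$

where the first sum runs over the grid. It starts at $0$ and is at most $2m^2$. Each update changes one summand and increases it by more than $\xi$. There are therefore at most $T:=2m^8$ updates.

Consider all sets $\{\phi=(\lambda,i)\}\cap C\cap\{r>\tau\}$. Here $\phi$ is obtainable by at most $T$ updates, $C$ is a band, and $\tau$ is any threshold for the tie-broken confidence, including $-\infty$. There are at most $2m^3$ tags. By Sauer's lemma, the number of traces of these sets on $n$ points is at most

$$\Pi(n):=(T+1)\big(8m^3(n+1)^d\big)^{T+1}(n+1).$$

The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation greater than $\xi$ by $8\Pi(n)e^{-n\xi^2/32}$ (Devroye et al., 1996, Theorem 12.5). We have $\log\Pi(n)=O(Td\log(mn))$ and $T/\xi^2=2m^{20}$. Thus, for large $C_0$, the following holds with probability at least $1-\delta$: $\hat Q$ is within $\xi$ of $Q$ on all these sets, and $\hat P$ is within $\xi$ of $P$ on those with $\tau=-\infty$.

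From now on, fix training data for which this event holds. The stopping rule gives, for every $A=\{\phi=(\lambda,i)\}\cap C$,

$$\begin{aligned}
&Q(A)\ge\lambda P(A)-3m\xi,\\
&Q(A)\le(\lambda+\tfrac1m)P(A)+3m\xi\quad\text{if }\lambda<m,\\
&\min\{Q(A,B\le i),\,Q(A,B\ge i)\}\ge\tfrac12Q(A)-3\xi.
\end{aligned}\tag{8}$$

We also have

$$Q(B=i)\le\frac1m+\frac1{N^{\rm p}}+2\xi\le\frac2m,\qquad\big|\hat s(x)-\mathbb E_{x'}H(\phi(x),\phi(x'))\big|\le2m^{-3}.\tag{9}$$

Fix any $s\in\mathcal S$. Define its rank from the top by

$$\rho:=P(s'>s\mid x)+\zeta\,P(s'=s\mid x),$$

where $\zeta$ is a further independent uniform variable. Then $\rho$ is uniform on $[0,1]$, and $D_w(-\rho)=D_w(s)$.

Put $J:=\max\{1,\lceil m\rho\rceil\}$ and $Z:=(\phi(x),J)$. We call each value $z$ of $Z$ with positive probability a *cell*. Let $(\lambda_z,i_z)$ be its tag, and put

$$\mu_z:=\mathbb E[w\mid z],\qquad\nu_z:=\mathbb E[v\mid z],\qquad\sigma_z:=\frac1m+\frac{3m\xi}{P(z)}.$$

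By (7), $\mu_z\le\nu_z\le\Gamma\mu_z$.

**Lemma A.1.** We have $\mathbb E\sigma_Z\le7/m$. Every cell satisfies

$$\nu_z\ge\lambda_z-\sigma_z,\qquad\nu_z\le\lambda_z+\sigma_z\ \text{ if }\lambda_z<m,$$

$$\min\big\{\mathbb E[vI(B\le i_z)\mid z],\ \mathbb E[vI(B\ge i_z)\mid z]\big\}\ge\nu_z/2-\sigma_z.$$

*Proof.* There are at most $2m^4$ cells, which gives the first claim.

The function $\psi_j(x):=P(J=j\mid x)$ depends only on $s(x)$. If it is positive at two values of $s$, it equals $1$ at every value strictly between them. Hence $\{\psi_j>t\}$ is a band for every $t\in(0,1)$. Apply (8) to these bands and integrate over $t$. This gives (8) with $A$ replaced by the cell $((\lambda,i),j)$. Divide by its probability. ∎

### A.2 Structure Implied by a Good Score

The next lemma assigns an interval of posterior values to each cell. On average, $w$ seldom strays far from its interval, and few intervals contain any given level.

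**Lemma A.2.** For each $a\ge1/m$, there are numbers $0\le L_{z,a}\le R_{z,a}\le\infty$ such that

$$U_{z,a}:=(L_{z,a},R_{z,a}),\qquad\kappa_{z,a}:=\mathbb E[(L_{z,a}-w)_++(w-R_{z,a})_+\mid z]$$

satisfy

$$\mathbb E\kappa_{Z,a}\le2D_w(s)/a,\qquad\mathbb E|U_{Z,a}\cap W|\le4a|W|\quad\text{for every interval }W.\tag{10}$$

Moreover, $L_{z,a}\le\mu_z+\kappa_{z,a}$ and $R_{z,a}\ge\mu_z-\kappa_{z,a}$.

*Proof.* Put $F(\theta):=P(w>\theta)$. For a cell with $J=j$, define

$$L:=\sup\{\theta\ge0:F(\theta)\ge j/m+a\},\qquad R:=\inf\{\theta\ge0:F(\theta)\le(j-1)/m-a\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Since $F$ is nonincreasing, $L\le R$.

If $L<\theta<R$, then $|\rho-F(\theta)|<a+1/m\le2a$. This has probability at most $4a$. Integrating over $\theta\in W$ proves the second bound in (10).

For the first bound, put $E_\theta:=P(w>\theta\ge w',\ \rho>\rho')$, so that $\int_0^\infty E_\theta\,d\theta=D_w(s)$. If $F(\theta)\ge a$, the event $\{w>\theta,\ \rho>F(\theta)-a\}$ has probability at least $a$. Therefore

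$$a\,P(w\le\theta,\ \rho\le F(\theta)-a)\le E_\theta.$$

If $F(\theta)+a\le1$, the event $\{w\le\theta,\ \rho<F(\theta)+a\}$ has probability at least $a$. Therefore

$$a\,P(w>\theta,\ \rho\ge F(\theta)+a)\le E_\theta.$$

Outside the stated ranges, the left sides are zero. Now $0\le\theta<L$ implies $\rho\le F(\theta)-a$, and $\theta>R$ implies $\rho\ge F(\theta)+a$. Integrating the two inequalities gives $\mathbb E(L-w)_+\le D_w(s)/a$ and $\mathbb E(w-R)_+\le D_w(s)/a$.

The last claims follow from Jensen's inequality. ∎

### A.3 Error of the Comparison Rule

We write $H(z,z')$ for the comparison of the tags of two cells.

**Lemma A.3.** Let $\mathcal L:=\mathbb E[(\mu_Z-\mu_{Z'})_+H(Z',Z)]$. Then

$$\mathcal L\le\bar w\min\Big\{\beta,\ 138\,\Gamma\sqrt{\beta\,\mathrm{Reg}(s)}+64\,\Gamma^3\Delta_r\Big\}+\frac{330\,\Gamma}m.$$

*Proof.* Only pairs $(z,z')$ with $\mu_z>\mu_{z'}$ and $H(z',z)>0$ contribute. Abbreviate $\mu=\mu_z$, $\mu'=\mu_{z'}$, and similarly for $\lambda,\nu,\sigma,i$. By (5), every such pair has $\lambda\le\Gamma\lambda'$. Define

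$$\chi:=\sigma+\sigma'+\mathbb E[vI(B=i)\mid z'],\qquad k:=\mathbb E[(w-w')_+I(B<B')\mid z,z'].$$

Lemma A.1, (9) and (3) give

$$\mathbb E\chi\le16/m,\qquad\mathbb Ek\le D_w(r)\le\bar w\Delta_r.\tag{11}$$

**Step 1: pairs with a small contribution.** Since $\mathbb E\lambda_Z\le1+7/m\le2$, we have $P(\lambda_{Z'}\ge m/\Gamma)\le2\Gamma/m$. Pairs with $\lambda'\ge m/\Gamma$ thus contribute at most $2\Gamma/m$ in total, and we discard them.

Now $\lambda,\lambda'<m$. By Lemma A.1, $\mu\le\lambda+\sigma\le\Gamma\lambda'+\sigma\le\Gamma\nu'+\Gamma\chi$. Hence

$$\nu'\ge\mu/\Gamma-\chi,\qquad\mu\le\Gamma^2\mu'+\Gamma\chi.\tag{12}$$

In particular, $\mu-\mu'\le\beta\mu+\chi$. This proves the bound with $\beta$ in the minimum. For the other bound, we may assume $\beta>0$.

If $\lambda'>\Gamma\lambda$, then $\mu\le\lambda'/\Gamma+\sigma\le\mu'+\chi$. If $\mu\le8\Gamma\chi$, then $\mu-\mu'\le8\Gamma\chi$. Call a contributing pair that has not been discarded *essential* if neither condition holds. An essential pair has $i'\ge i$ and $\chi<\mu/(8\Gamma)$.

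**Step 2: a pivot level.** For an essential pair, Lemma A.1 and (12) give

$$\mathbb E[vI(B\le i)\mid z]\ge\frac\mu2-\chi\ge\frac\mu4,\qquad\mathbb E[vI(B>i)\mid z']\ge\frac{\nu'}2-\chi\ge\frac\mu{4\Gamma}.$$

By (7),

$$\mathbb E[wI(B\le i)\mid z]\ge\frac\mu{4\Gamma},\qquad\mathbb E[wI(B>i)\mid z']\ge\frac\mu{4\Gamma^2}.\tag{13}$$

Let $t_0>0$ be a median of $w$ under the measure $wI(B\le i)\,dP(\cdot\mid z)$, and put $t:=\min\{t_0,\mu\}$. Both numbers depend only on $z$. By (13),

$$\mathbb E[wI(B\le i,\,w\le t_0)\mid z]\ge\frac\mu{8\Gamma},\qquad\mathbb E[wI(B\le i,\,w\ge t)\mid z]\ge\frac\mu{8\Gamma}.\tag{14}$$

The first inequality implies $1\le\mu/t\le8\Gamma$.

Put $\Gamma_1:=\min\{\Gamma^2,16\Gamma\}$. Checking $\Gamma\le16$ and $\Gamma\ge16$ separately shows that $\Gamma_1-1\le16\Gamma\beta$. Define two possibly empty intervals,

$$W_1:=\big(\max\{t,\mu'\},\ \min\{\mu,\Gamma_1\mu'\}\big),\qquad W_2:=\big(\max\{\mu',t/\Gamma^2\},\ t\big).$$

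We claim that

$$\mu-\mu'\le|W_1|+2\frac\mu t|W_2|+16\Gamma\chi.\tag{15}$$

By (12), $t/\Gamma^2\le\mu'+\chi$, so $t-\mu'\le|W_2|+\chi$. There are two cases.

- If $\mu'<t/2$, then $\mu\le2(\mu/t)(t-\mu')$, and (15) follows from $\mu/t\le8\Gamma$.
- If $\mu'\ge t/2$, then $\mu\le8\Gamma t\le16\Gamma\mu'$. Together with (12), this gives $\mu\le\Gamma_1\mu'+\Gamma\chi$. Thus $W_1\cup W_2$ covers $(\mu',\mu)$ except for length at most $(1+\Gamma)\chi$, and (15) follows.

**Step 3: the interval above the pivot.** Fix $a\ge1/m$ and apply Lemma A.2 to $z$. If $W_1$ is nonempty, then $t=t_0<\mu$. By (14), $P(w\le t\mid z)\ge1/(8\Gamma)$. Therefore $(L_{z,a}-t)_+\le8\Gamma\kappa_{z,a}$. Also, $(\mu-R_{z,a})_+\le\kappa_{z,a}$. It follows that

$$|W_1|\le|U_{z,a}\cap(\mu',\Gamma_1\mu')|+9\Gamma\kappa_{z,a}.$$

The window $(\mu',\Gamma_1\mu')$ depends only on $z'$. Average first over $Z$, using (10), and then over $Z'$:

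$$\mathbb E\big[|W_1|\,;\text{ essential}\big]\le64\Gamma\beta a\bar w+18\Gamma D_w(s)/a.\tag{16}$$

**Step 4: the interval below the pivot.** Apply Lemma A.2 to $z'$ with parameter $\Gamma a$. Denote the resulting quantities by $L',R',U',\kappa'$.

Suppose that $R'<t$. Every $\omega\ge0$ satisfies

$$(1-R'/t)\,\omega\le(\omega-R')_++(t-\omega)_+,$$

as one checks separately for $\omega\ge t$ and $\omega<t$. Substitute $\omega=w$, integrate over $\{B>i\}$ in cell $z'$, and use (13):

$$(1-R'/t)\frac\mu{4\Gamma^2}\le\kappa'+\mathbb E[(t-w)_+I(B>i)\mid z'].\tag{17}$$

If $w\ge t$, then $(w-w')_+\ge(w/t)(t-w')_+$. Restrict the expectation defining $k$ to $\{B\le i<B',\ w\ge t\}$. Independence, (14) and $t\le\mu$ give

$$k\ge\frac1{8\Gamma}\,\mathbb E[(t-w)_+I(B>i)\mid z'].$$

Combining this with (17) yields

$$\frac\mu t(t-R')_+\le4\Gamma^2\kappa'+32\Gamma^3k,$$

which also holds trivially when $R'\ge t$. Since $(L'-\mu')_+\le\kappa'$ and $\mu/t\le8\Gamma$, we obtain

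$$\frac\mu t|W_2|\le\frac\mu t\,|U'\cap(t/\Gamma^2,t)|+12\Gamma^2\kappa'+32\Gamma^3k.$$

The window $(t/\Gamma^2,t)$ has length $\beta t$. Both it and the weight $\mu/t$ depend only on $z$. Average first over $Z'$ and then over $Z$, using (10) and (11):

$$\mathbb E\Big[\frac\mu t|W_2|\,;\text{ essential}\Big]\le4\Gamma\beta a\bar w+24\Gamma D_w(s)/a+32\Gamma^3\bar w\Delta_r.\tag{18}$$

**Step 5: summation.** Combine Step 1, (11), (15), (16) and (18). Since $D_w(s)\le\bar w\,\mathrm{Reg}(s)$,

$$\mathcal L\le\bar w\Big[72\Gamma\beta a+\frac{66\Gamma\,\mathrm{Reg}(s)}a+64\Gamma^3\Delta_r\Big]+\frac{258\Gamma}m.$$

Take $a=\sqrt{\mathrm{Reg}(s)/\beta}+1/m$. ∎

### A.4 From Comparisons to a Score

The following lemma is a variant of the reduction of Balcan et al. (2008) that allows estimation error. We include a short proof.

**Lemma A.4.** Suppose that $|f(z)-\mathbb EH(z,Z')|\le\xi_1$ for every cell. Then $D_{\mu_Z}(f)\le4\mathcal L+4\xi_1\bar w$.

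*Proof.* Fix $\theta\ge0$ and let $A:=\{z:\mu_z>\theta\}$. For $z\in A$ and $z'\notin A$, define

$$V(z):=\mathbb E[H(z,Z')I(Z'\in A)],\qquad G(z):=\mathbb E[H(Z',z)I(Z'\notin A)],$$

$$V'(z'):=\mathbb E[H(Z,z')I(Z\notin A)],\qquad G'(z'):=\mathbb E[H(z',Z)I(Z\in A)].$$

Both $\mathbb E[G(Z);Z\in A]$ and $\mathbb E[G'(Z');Z'\notin A]$ equal

$$\mathcal L_\theta:=\mathbb E[H(Z',Z);\ Z\in A,\ Z'\notin A].$$

The expected wins of $z$ are $P(A^c)+V(z)-G(z)$. Those of $z'$ are $P(A^c)-V'(z')+G'(z')$. Hence $f(z)\le f(z')$ implies

$$V'(z')\le G(z)+2\xi_1\quad\text{or}\quad V(z)\le G'(z').$$

For $t\ge0$, the set $S:=\{z\in A:V(z)\le t\}$ satisfies

$$P(S)^2/2=\mathbb E[H(Z,Z');\,Z,Z'\in S]\le tP(S).$$

Thus $P(S)\le2t$. The same bound holds for $\{z'\notin A:V'(z')\le t\}$. Therefore

$$P\big(Z\in A,\ Z'\notin A,\ f(Z)\le f(Z')\big)\le4\mathcal L_\theta+4\xi_1P(A).$$

Integrate over $\theta$. ∎

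### A.5 Proof of Theorem 4.1

We have $\mathbb E[\ell(J'-J)\mid J]=(J-\frac12)/m$, which is within $1/m$ of $\rho$. By (2), $D_w(-J)\le D_w(s)+\bar w/m$.

Both $\hat s$ and $-J$ are functions of $Z$. By (2) again,

$$D_w(\hat s)-D_w(-J)=D_{\mu_Z}(\hat s)-D_{\mu_Z}(-J)\le D_{\mu_Z}(\hat s).$$

Apply Lemma A.4 with $\xi_1=2m^{-3}$, as permitted by (9). Using (3) and $\pi\le1/2$,

$$\mathrm{AUC}(s)-\mathrm{AUC}(\hat s)\le\frac{8\mathcal L}{\bar w}+\frac{16}{m^3}+\frac2m.$$

Lemma A.3 and $\bar w\ge1/\Gamma$ bound the right side by

$$8\min\Big\{\beta,\ 138\Gamma\sqrt{\beta\,\mathrm{Reg}(s)}+64\Gamma^3\Delta_r\Big\}+\frac{2643\,\Gamma^2}m.$$

The last term is at most $\epsilon$. The event fixed in Section A.1 does not depend on $s$, so we may let $\mathrm{Reg}(s)$ tend to $\Delta$. ∎

## B Derivations for the Lower Bounds

Put $b:=\min\{\Gamma-1,1\}$ and $\gamma:=1+b$. Then $b/2\le\beta\le2b$.

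### B.1 Indistinguishable Problems

Take distinct points $c_1,\dots,c_K$ on the unit circle. The marginal of $x$ is a mixture of the uniform distributions on the *groups* $G_j:=\{c_j\}\times[0,1)\subset\mathbb R^3$. A linear score can be constant on every group while placing any chosen group strictly first or strictly last.

A *world* specifies, for each group, a finite distribution of types $(\omega,u,r)$. The posterior of a type is $\eta:=\pi\omega/\mathbb E\omega$, and its propensity is $u/\eta$. Types with $\omega=0$ have $u=0$. All our worlds satisfy $1/2\le\mathbb E\omega\le2$ and $\max\omega<2\,\mathbb E\omega$, so $\eta<1$. The values of $u$ are multiples of a constant $u_0>0$, chosen small enough that all propensities are below $1$.

To turn a world into a problem, divide each group into $M$ equal segments. Within each segment, arrange the types in consecutive pieces with lengths proportional to their probabilities. Then apply an independent uniform cyclic shift to each segment. Every outcome has the prescribed joint law of group and type. Its bias and confidence error, and the AUC of every score that is constant on groups, are therefore determined by the world.

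Call worlds *compatible* if they have the same group masses and the same values of $\mathbb E[uI(r=r_0)\mid G_j]$ for all $j$ and $r_0$.

**Lemma B.1.** Consider a prior on compatible worlds under which $\mathbb E[\eta\mid G_j]$ has mean $\pi$ for every $j$. For any learner using $n$ observations, the AUC averaged over worlds, shifts and data is at most

$$\frac12+\frac{n^2}M+\frac n{M\pi}.$$

*Proof.* Generate each observation by first choosing its segment. Under either $P$ or $Q$, the law of this choice is independent of the world and the shifts. Each segment has probability at most $1/M$. Thus the chosen segments are distinct, except with probability at most $n^2/M$.

Condition on distinct segments. After averaging over the shifts, the observations are independent and their positions within the segments are uniform. By compatibility, the revealed labels and confidences have the same law in every world. The data therefore leave the prior on worlds unchanged. The shifts of unvisited segments remain independent and uniform.

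It follows that the conditional mean of $\eta(x)$ given the data is $\pi$, outside a set of mass at most $n/M$. Substitute this into (1) and use $\mathbb E[\frac12-\ell(\hat s-\hat s')]=0$. ∎

For two compatible worlds with two groups, such a prior exists whenever the worlds order the group means of $\omega$ in opposite ways.

Suppose that a score separates a group of mass $q\le1/2$ from the rest, in the order of their mean values of $\omega$. If these means differ by $g$, then (1) gives

$$\mathrm{AUC}-\frac12=\frac{q(1-q)g}{2(1-\pi)\mathbb E\omega}\ge\frac{qg}8.\tag{19}$$

If a linear score achieves this in every world, Lemma B.1 with large $M$ gives a problem with $\mathbb E\,\mathrm{Ex}(\hat s)\ge qg/16$.

### B.2 Proof of Theorem 5.1

If $\Delta=\Delta_r=0$, a problem with constant posterior proves the displayed bound. Otherwise, it suffices to obtain the two bounds below, each when its error parameter is positive, and take the larger.

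**Model error.** Use two groups of masses $q$ and $1-q$, where

$$q:=\tfrac12\min\{1,\Gamma\sqrt{\Delta/\beta}\},\qquad\varphi:=\gamma/\Gamma^2.$$

In both worlds, $G_2$ has the single type $(1,u_0,\frac12)$.

- In world 1, $G_1$ has type $(1,\Gamma u_0,\frac34)$ with probability $\varphi$, and type $(0,0,0)$ otherwise.
- In world 2, $G_1$ has the single type $(\gamma,\gamma u_0/\Gamma,\frac34)$.

The worlds are compatible because $\varphi\Gamma=\gamma/\Gamma$. In each, the propensity ratio is $\Gamma$ and the confidence error is zero.

In world 2, placing $G_1$ first has zero regret. In world 1, placing $G_1$ last incurs regret only from ties within $G_1$. Since $\varphi\le2/\Gamma^2$ and $1-\varphi\le\beta$, this regret is

$$\frac{q^2\varphi(1-\varphi)}{2(1-\pi)\mathbb E\omega}\le\frac{4q^2\beta}{\Gamma^2}\le\Delta.$$

The mean of $\omega$ on $G_1$ is $\varphi\le1-b/2$ in world 1 and $1+b$ in world 2. On $G_2$ it is $1$. Applying (19) with $g\ge b/2$ gives the lower bound

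$$\frac{qb}{32}\ge\frac1{128}\min\{\beta,\Gamma\sqrt{\beta\Delta}\}.$$

**Confidence error.** Use two groups of equal mass, with $u$ and $r$ constant. Put $g:=\min\{b,\Delta_r\}$. Let $\omega$ equal $1+g$ on one group and $1$ on the other, with the world deciding which is which.

The worlds are compatible, the propensity ratio is at most $\Gamma$, and the model error is zero. The confidence error is

$$\frac{g}{8(1-\pi)(1+g/2)}\le\Delta_r.$$

Equation (19) gives the lower bound $g/32$. Constant confidence carries no information, so taking $g=b$ proves the statement without confidence. ∎

### B.3 Proof of Theorem 5.2

**Known labeling probability.** Let $u\equiv u_0$. Use two groups, with $G_1$ of mass $q:=\frac12\min\{1,\sqrt{\Delta/b}\}$. On $G_2$, let $r=\frac12$. On $G_1$, let $r$ be $\frac14$ or $\frac34$ with equal probability. Define $\omega$ by the following table.

| | $r=\frac14$ | $r=\frac12$ | $r=\frac34$ |
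|---|---|---|---|
| World 1 | $1$ | $1$ | $\gamma$ |
| World 2 | $1$ | $\gamma$ | $\gamma$ |

The worlds are compatible and have the same function $u$. The propensity ratio is $\gamma\le\Gamma$, and $\Delta_r=0$.

Place $G_1$ first in world 1 and last in world 2. Only ties within $G_1$ cause regret, which is at most $q^2b/4\le\Delta$. The group means differ by $b/2$, in opposite directions. Equation (19) gives the lower bound $qb/32$, as required.

**Calibrated confidence.** Use $K:=\lceil\max\{2,\sqrt{2b/\Delta}\}\rceil$ groups of mass $q=1/K$, and $K$ equally likely worlds. In world $j$, every group other than $G_j$ has $(\omega,u)=(1,u_0)$. On $G_j$, let $(\omega,u)=(1,\gamma u_0)$ with probability $1/\gamma$, and $(0,0)$ otherwise. Set $r=\eta$.

The normalization $\mathbb E\omega\ge3/4$ is the same in all worlds. All labeled instances therefore have the same confidence, and the worlds are compatible. The prior satisfies the hypothesis of Lemma B.1 by symmetry. The propensity ratio is $\gamma\le\Gamma$.

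In world $j$, placing $G_j$ last has regret at most $2q^2b\le\Delta$. The gap in (19) is $1-1/\gamma\ge b/2$. Since $q\ge\frac12\min\{\frac12,\sqrt{\Delta/(2b)}\}$, the resulting bound $qb/32$ has the required order. ∎

### B.4 Proof of Theorem 5.3

Let $x$ be uniform on the four corners of the unit square, with $u\equiv u_0$. Put $r=\frac34$ at $(1,0)$, $r=\frac14$ at $(0,0)$, and $r=\frac12$ at the other two corners. Define two worlds by the table in Section B.3.

The observations have identical laws in the two worlds, the propensity ratio is at most $\Gamma$, and $\Delta_r=0$. The score $x_1-x_2$ has zero regret in world 1, and $x_1+x_2$ has zero regret in world 2. Thus $\Delta=0$ in both.

Consider any score $\theta_1x_1+\theta_2x_2$. In world 1, the pair $(1,0),(1,1)$ contributes at least $\frac b{32}\ell(-\theta_2)$ to its regret. In world 2, the pair $(0,1),(0,0)$ contributes at least $\frac b{32}\ell(\theta_2)$. The average over the two worlds is therefore at least $b/64\ge\beta/128$. ∎

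For the matching upper bound, let $\tilde s\in\mathcal S$ minimize $\mathbb E[v\,\ell(s-s')]$. This is the ordinary PU AUC risk, which uses no confidence. Since $0\le v-w\le(\Gamma-1)w$, equations (2) and (3) give $\mathrm{Ex}(\tilde s)\le\min\{1,2(\Gamma-1)\}\le4\beta$. Empirical minimization approaches this bound by uniform convergence over bands.

### B.5 Strictly Increasing Confidence and Knowledge of the Bias Bound

**Strictly increasing confidence.** Consider the first constructions in Sections B.2 and B.3, and the construction in Section B.4. In each, $\omega$ is a nondecreasing function of $r$ that vanishes exactly when $r=0$.

Replace $\omega$ by $\omega(1+\iota r)$ for a small $\iota>0$, keeping $u$ and $r$ fixed. Then $r=h(\eta)$ for a strictly increasing $h:[0,1]\to[0,1]$. The observations are unchanged. The propensity ratio grows by a factor of at most $1+\iota$, and all AUC values change by $O(\iota)$, uniformly over scores.

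Start from a slightly smaller $\Gamma$ and from $\Delta/2$, and take $\iota$ small enough. The three lower bounds then hold, with smaller constants, in the confidence model of Kumagai et al. (2026a) for every $\Delta>0$.

**Knowledge of $\Gamma$.** Use two groups of equal mass, and give $G_2$ the type $(1,u_0,\frac12)$.

- In world 1, $G_1$ has the equally likely types $(1,u_0,\frac34)$ and $(0,0,0)$.
- In world 2, $G_1$ has the type $(2,u_0/2,\frac34)$.

These worlds are compatible and order the groups in opposite ways, with gaps of at least $1/2$. World 1 is SCAR. World 2 has propensity ratio $4$ and $\Delta=\Delta_r=0$. By (19), every learner loses at least $1/64$ on some problem of one of these two kinds.

Theorem 4.1 gives vanishing loss on each kind when it is supplied with the appropriate $\Gamma$. No learner can do so on both without that information.
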